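\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A short proof of approximate controllability for $\psi$-Hilfer
fractional differential inclusions with compact semigroup and bounded
nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumbhakar and Pandey showed that a semilinear $\psi$-Hilfer inclusion of order
$\frac12<\alpha\le1$ in a reflexive Banach space inherits approximate
controllability from its linear part. They assume that the semigroup is compact
and that the nonlinearity is graph measurable, is lower semicontinuous in the
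state, has nonempty closed convex values, and is bounded by an $L^{1/r}$
function of time with $0<r<\alpha$. We give a short proof of this theorem. The
possible contributions of the nonlinearity lie in one compact set, so convex
combinations of finitely many controls compensate all of them to a prescribed
accuracy. A continuous selection and one application of Schauder's theorem
finish the argument. The proof uses no Gramian, duality mapping, weak
compactness or passage to the limit in the control, and it does not need
reflexivity.
\end{abstract}

\section{Introduction}

This note concerns the control problem
\begin{equation}\label{P}
\begin{cases}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q(t)\in Aq(t)+F(t,q(t))+Bu(t), & t\in(a,b],\\
(I^{1-\gamma;\psi}_{a+}q)(a)=x_0,
\end{cases}
\end{equation}
where $\frac12<\alpha\le1$, $0\le\beta\le1$ and $\gamma=\alpha+\beta(1-\alpha)$.
Here $X$ and $Y$ are Banach spaces, $A$ generates a $C_0$ semigroup $T(t)$ on
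$X$, the operator $B:Y\to X$ is linear and bounded, and
$F:[a,b]\times X\multimap X$ is a multimap. Controls belong to $L^2([a,b],Y)$.

Suppose that $T(t)$ is compact for $t>0$ and that $F$ is graph measurable, lower
semicontinuous in the state, closed convex valued and dominated by a suitable
function of time (see Section~\ref{hyp}). The main theorem of Kumbhakar and
Pandey \cite[Theorem 5.1]{KP} states that \eqref{P} is then approximately
controllable if its linear part is. In their setting $X$ is reflexive and $Y$ is
a separable Hilbert space. We reprove this theorem, without these two
restrictions, as Theorem~\ref{main}. The optimal control problems of \cite{KP}
are not treated here.

The proof in \cite{KP} follows the resolvent method of Mahmudov \cite{Mah}. Its
control is built from $J(\epsilon I+R(b)J)^{-1}$, where $R(b)$ is the
controllability Gramian and $J$ is the duality mapping of a renorming of $X$.
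Later work on related inclusions keeps this construction and moves the fixed
point problem to the space of selections. See \cite{KDP} for super-reflexive
spaces and \cite{JAM} for spaces with uniformly convex dual. Another method
applies the control only just before the final time \cite{BG,HP}. It requires
solutions to be constructed separately, and it assumes controllability of the
linear system on short terminal intervals, which is not a hypothesis of
\cite{KP}.

The earlier work closest to our argument is that of Seidman \cite{Sei} and of
Naito and Seidman \cite{NS}, on first order equations with single-valued
nonlinearities. They study the reachable set by freezing the nonlinear term as a
forcing term. The plan of choosing a control continuously in terms of that
forcing and then seeking a fixed point should be credited to them, although we
use none of their results.

Our procedure is as follows. Write a trajectory as $q=q_0+z+\Lambda Bu$, where
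$q_0$ is the free motion, $\Lambda$ is the variation of constants operator and
$z$ is the contribution of $F$. Whatever the control, $z$ lies in a fixed compact
convex set $Q$. We choose $u$ as a continuous function of $z\in Q$ so that $q(b)$
is close to the target for \emph{every} $z\in Q$, and only afterwards solve for
$z$. This removes three parts of the proof in \cite{KP}.
\begin{itemize}
\item[(1)] The control is a weighted average of finitely many fixed controls.
Hence the renorming, the duality mapping, the Gramian and the imported lemmas on
$(\epsilon I+R(b)J)^{-1}$ are not needed.
\item[(2)] The set $Q$ consists of continuous functions and does not depend on
the control. No a priori bound in a weighted norm is required, and the long
equicontinuity computation reduces to the case of a step kernel.
\item[(3)] The accuracy is secured before the fixed point is found. There is no
limit $\epsilon\to0$ and no use of the Dunford--Pettis theorem.
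\end{itemize}
The individual devices are classical, and our contribution is the shorter proof
obtained by combining them. The weights are those of the Schauder projection
\cite{LS}. The combination of the theorems of Aumann, Michael and Schauder is
standard for lower semicontinuous inclusions \cite{HuP} and also appears in
\cite{KP}. Compactness of the variation of constants operator of a compact
semigroup goes back to \cite{BHV}. We prove the compactness and lower
semicontinuity statements that we need.

Sections~\ref{pre} and~\ref{hyp} fix the definitions and hypotheses.
Section~\ref{ac} contains the proof, and Section~\ref{app} applies the theorem to
a diffusion inclusion in $L^1(0,\pi)$.

\section{Preliminaries}\label{pre}

Let $[a,b]$ be a compact interval and let $\psi\in C^1([a,b])$ satisfy
$\psi'>0$. Put $\Psi(t,s)=\psi(t)-\psi(s)$ and $\ell=\Psi(b,a)$. Integrals are
Bochner integrals, and $\mathcal K(X)$ is the Banach space of compact operators
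on $X$. Following \cite{SO}, let $I^{0;\psi}_{a+}$ be the identity and, for
$\nu>0$,
\[
I^{\nu;\psi}_{a+}g(t)=\frac1{\Gamma(\nu)}\int_a^t\psi'(s)\Psi(t,s)^{\nu-1}g(s)\,ds,
\qquad
{}^{H}D^{\alpha,\beta;\psi}_{a+}
=I^{\gamma-\alpha;\psi}_{a+}\,\frac1{\psi'}\frac{d}{dt}\,I^{1-\gamma;\psi}_{a+}.
\]
The space $C^{1-\gamma;\psi}([a,b],X)$ consists of those $q\in C((a,b],X)$ for
which $\Psi(\cdot,a)^{1-\gamma}q$ extends continuously to $[a,b]$. It contains
$C([a,b],X)$, since $\gamma\le1$.

For $\alpha<1$, the Wright function $M_\alpha$ is nonnegative on $(0,\infty)$ and
has moments $\int_0^\infty\theta^kM_\alpha(\theta)\,d\theta=k!/\Gamma(1+\alpha k)$
\cite[Appendix F]{Mai}. Let $d\mu_\alpha=\alpha\theta M_\alpha(\theta)\,d\theta$
for $\alpha<1$, and let $\mu_1$ be the unit mass at $\theta=1$. Expanding the
exponential gives
\begin{equation}\label{mom}
\int_0^\infty e^{c\theta}\,d\mu_\alpha(\theta)
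=\sum_{k\ge0}\frac{c^k}{\Gamma(\alpha k+\alpha)}<\infty\qquad(c\ge0).
\end{equation}
Define
\[
P_\alpha(t)=\int_0^\infty T(t^\alpha\theta)\,d\mu_\alpha(\theta),\qquad
K_\alpha(t)=t^{\alpha-1}P_\alpha(t),
\]
\[
(\Lambda f)(t)=\int_a^t\psi'(s)K_\alpha(\Psi(t,s))f(s)\,ds,\qquad
q_0=I^{\gamma-\alpha;\psi}_{a+}\big[K_\alpha(\Psi(\cdot,a))x_0\big].
\]
The free motion $q_0(t)$ is denoted by $S_{\alpha,\beta}(\Psi(t,a))x_0$ in
\cite{KP}. For $q\in C((a,b],X)$ put
\[
S_F(q)=\{f\in L^1([a,b],X): f(t)\in F(t,q(t))\text{ for a.e. }t\}.
\]
We use the same notions of solution and controllability as \cite{KP}.

\begin{definition}
A \emph{mild solution} of \eqref{P} with control $u\in L^2([a,b],Y)$ is a
function $q\in C^{1-\gamma;\psi}([a,b],X)$ such that
\[
q=q_0+\Lambda(f+Bu)\ \text{ on }(a,b]\quad\text{for some }f\in S_F(q).
\]
The system is \emph{approximately controllable} in $[a,b]$ if, for all
$x_0,x_1\in X$ and $\epsilon>0$, some control admits a mild solution with
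$\norm{q(b)-x_1}<\epsilon$.
\end{definition}

A multimap $\Phi$ between metric spaces is \emph{lower semicontinuous} if,
whenever $z_n\to z$ and $y\in\Phi(z)$, there are $y_n\in\Phi(z_n)$ with
$y_n\to y$. Let $\Sigma$ be the Lebesgue $\sigma$-algebra of the time interval
and $\mathcal B(Z)$ the Borel $\sigma$-algebra of $Z$. We use three classical
theorems, each of which is also used in \cite{KP}.

\begin{theorem}[Aumann; see \cite{Wag}]\label{Aum}
Let $Z$ be a Polish space, and let $E\in\Sigma\otimes\mathcal B(Z)$ have a
nonempty section over every $t\in(a,b]$. Then there is a measurable
$g:(a,b]\to Z$ with $(t,g(t))\in E$ for a.e.\ $t$.
\end{theorem}

\begin{theorem}[Michael \cite{Mic}]\label{Mich}
A lower semicontinuous multimap from a metric space to a Banach space, with
nonempty closed convex values, has a continuous selection.
\end{theorem}

\begin{theorem}[Schauder]\label{Sch}
A continuous self-map of a nonempty compact convex subset of a Banach space has a
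fixed point.
\end{theorem}

\section{Hypotheses}\label{hyp}

\begin{itemize}
\item[(T)] $T(t)$ is compact for every $t>0$.
\item[(C)] The linear system, obtained by taking $F\equiv\{0\}$, is approximately
controllable in $[a,b]$. Equivalently,
$\{(\Lambda Bu)(b):u\in L^2([a,b],Y)\}$ is dense in $X$.
\item[(F1)] The graph $\{(t,x,y):y\in F(t,x)\}$ belongs to
$\Sigma\otimes\mathcal B(X)\otimes\mathcal B(X)$.
\item[(F2)] Each set $F(t,x)$ is nonempty, closed and convex.
\item[(F3)] $F(t,\cdot)$ is lower semicontinuous for every $t$.
\item[(F4)] There are $r\in(0,\alpha)$ and $m\in L^{1/r}([a,b],\mathbb R^+)$ such
that $\norm y\le m(t)$ for all $t$, $x$ and $y\in F(t,x)$.
\end{itemize}
These are the hypotheses of \cite{KP}, except that we omit the additional
conditions placed there on $I^{\alpha;\psi}_{a+}m$. We fix
\[
p=\min\{2,1/r\}>1/\alpha
\]
and write $L^p$ for $L^p([a,b],X)$. Every control satisfies $Bu\in L^p$, and by
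(F4) every set $S_F(q)$ is contained in the convex set
\[
D=\{f\in L^p:\norm{f(t)}\le m(t)\text{ for a.e. }t\},
\]
which is bounded in $L^p$.

\section{Approximate Controllability}\label{ac}

We first record the properties of the linear part.

\begin{lemma}\label{lin}
Under {\rm(T)}, we have $q_0\in C^{1-\gamma;\psi}([a,b],X)$, and $\Lambda$ is a
compact linear operator from $L^p$ to $C([a,b],X)$.
\end{lemma}

\begin{proof}
We have $\norm{T(t)}\le Me^{\omega t}$ for some $M,\omega\ge0$, and a compact
semigroup is norm continuous for $t>0$ \cite[Theorems 1.2.2 and 2.3.2]{Paz}. By
\eqref{mom} and dominated convergence, $P_\alpha$ is bounded and strongly
continuous on $[0,\ell]$, and it is continuous from $(0,\ell]$ into
$\mathcal K(X)$. Put $\tau=\Psi(t,a)$. Then $\tau^{1-\gamma}q_0(t)$ equals
$P_\alpha(\tau)x_0$ if $\gamma=\alpha$, and equals
\[
\frac1{\Gamma(\gamma-\alpha)}\int_0^1(1-s)^{\gamma-\alpha-1}s^{\alpha-1}
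P_\alpha(\tau s)x_0\,ds
\]
if $\gamma>\alpha$. Both expressions are continuous in $\tau\in[0,\ell]$, which
proves the first assertion.

The substitution $\tau=\Psi(t,a)$ is a $C^1$ diffeomorphism. It preserves the
spaces $L^p$ and $C$, up to equivalent norms, and turns $\Lambda$ into the
operator
\[
V_kg(\tau)=\int_0^\tau k(\tau-s)g(s)\,ds
\]
with $k=K_\alpha$. The conjugate exponent $p'$ is finite and satisfies
$(1-\alpha)p'<1$, so $K_\alpha\in L^{p'}((0,\ell),\mathcal K(X))$. For any $k$ in
this space, H\"older's inequality gives
\[
\sup_\tau\norm{V_kg(\tau)}\le\norm k_{L^{p'}}\norm g_{L^p}.
\]
Step functions are dense in $L^{p'}((0,\ell),\mathcal K(X))$, and a norm limit of
compact operators into $C([0,\ell],X)$ is again such an operator. By linearity,
it therefore suffices to treat $k=\mathbf 1_{(c,\ell)}G$ with $0\le c<\ell$ and
$G\in\mathcal K(X)$. In that case
\[
V_kg(\tau)=G\int_0^{\max\{\tau-c,\,0\}}g(s)\,ds .
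\]
For $\norm g_{L^p}\le1$, these functions are H\"older continuous with exponent
$1/p'$ and constant $\norm G$. Their values lie in the relatively compact set
$G(\{x:\norm x\le\ell^{1/p'}\})$. The Arzel\`a--Ascoli theorem completes the
proof.
\end{proof}

The next lemma is the only place where (F1)--(F3) are used.

\begin{lemma}\label{sel}
Assume {\rm(T)} and {\rm(F1)--(F4)}. Let $Q$ be a metric space, and let
$q_z\in C((a,b],X)$, $z\in Q$, be such that $z\mapsto q_z(t)$ is continuous for
each $t\in(a,b]$. Then there is a continuous map $\sigma:Q\to L^p$ with
$\sigma(z)\in S_F(q_z)$ for all $z\in Q$.
\end{lemma}

\begin{proof}
The compact operators $T(1/n)$ have separable ranges and converge strongly to the
identity, so $X$ is separable. By (F1), the set $\{(t,y):y\in F(t,q_z(t))\}$ is
measurable, being the preimage of the graph of $F$ under
$(t,y)\mapsto(t,q_z(t),y)$. Theorem~\ref{Aum} and (F4) show that $S_F(q_z)$ is
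nonempty. By (F2) it is convex, and it is closed in $L^p$ because a convergent
sequence in $L^p$ has an a.e.\ convergent subsequence.

By Theorem~\ref{Mich}, it remains to check that $z\mapsto S_F(q_z)$ is lower
semicontinuous. Let $z_n\to z$ and $f\in S_F(q_z)$. After changing $f$ on a null
set, we have $f(t)\in F(t,q_z(t))$ for every $t\in(a,b]$. The set
\[
\big\{(t,(y_n))\in(a,b]\times X^{\mathbb N}:\
y_n\in F(t,q_{z_n}(t))\text{ for all }n,\ \ \norm{y_n-f(t)}\to0\big\}
\]
is measurable, and by (F3) its section over each $t$ is nonempty.
Theorem~\ref{Aum}, applied in the Polish space $X^{\mathbb N}$, gives
$f_n\in S_F(q_{z_n})$ with $f_n\to f$ a.e. Since $\norm{f_n(t)-f(t)}\le2m(t)$,
the convergence also holds in $L^p$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ and $Y$ be Banach spaces, $\frac12<\alpha\le1$ and $0\le\beta\le1$. If
{\rm(T)}, {\rm(C)} and {\rm(F1)--(F4)} hold, then \eqref{P} is approximately
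controllable in $[a,b]$.
\end{theorem}

\begin{proof}
Fix $x_0,x_1\in X$ and $\epsilon>0$. Let $Q$ be the closure of $\Lambda(D)$ in
$C([a,b],X)$. It is nonempty and convex, and it is compact by Lemma~\ref{lin}.

\medskip\noindent\textbf{STEP-I: Choice of the control.}
For $z\in Q$ and a control $u$, consider the terminal error
\[
e(z,u)=q_0(b)+z(b)+(\Lambda Bu)(b)-x_1 .
\]
By (C), the relatively open sets $\{z\in Q:\norm{e(z,u)}<\epsilon\}$, indexed by
the controls $u$, cover $Q$. Choose $u_1,\dots,u_n$ giving a finite subcover, and
put
\[
w_i(z)=\max\{0,\ \epsilon-\norm{e(z,u_i)}\},\qquad
\lambda_i(z)=\frac{w_i(z)}{\sum_jw_j(z)},\qquad
u_z=\sum_{i=1}^n\lambda_i(z)u_i .
\]
The denominator is positive on $Q$, so each $\lambda_i$ is continuous. Set
\[
q_z=q_0+z+\Lambda Bu_z .
\]
By Lemma~\ref{lin}, $q_z\in C^{1-\gamma;\psi}([a,b],X)$ and $z\mapsto q_z(t)$ is
continuous for each $t\in(a,b]$. The map $e(z,\cdot)$ is affine, and
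$\lambda_i(z)>0$ only if $\norm{e(z,u_i)}<\epsilon$. Hence
\begin{equation}\label{err}
\norm{q_z(b)-x_1}=\Big\|\sum_{i=1}^n\lambda_i(z)\,e(z,u_i)\Big\|<\epsilon
\qquad\text{for every }z\in Q.
\end{equation}

\medskip\noindent\textbf{STEP-II: The fixed point.}
Lemma~\ref{sel} gives a continuous map $\sigma:Q\to L^p$ with
$\sigma(z)\in S_F(q_z)\subset D$. Thus $\Lambda\circ\sigma$ maps $Q$ continuously
into itself, and Theorem~\ref{Sch} yields $z\in Q$ with $z=\Lambda\sigma(z)$. For
this $z$,
\[
q_z=q_0+\Lambda\big(\sigma(z)+Bu_z\big),\qquad\sigma(z)\in S_F(q_z).
\]
So $q_z$ is a mild solution of \eqref{P} with control $u_z$, and
$\norm{q_z(b)-x_1}<\epsilon$ by \eqref{err}.
\end{proof}

\begin{remark}
STEP-I depends on $F$ only through the bound $m$. For fixed linear data, $m$,
$x_0$, $x_1$ and $\epsilon$, the convex hull of the same controls
$u_1,\dots,u_n$ therefore contains a suitable control for every $F$ satisfying
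(F1)--(F4) with that bound.
\end{remark}

\begin{remark}
Convexity can be dropped from (F2) at the price of a deeper selection theorem. A
set in $L^1([a,b],X)$ is \emph{decomposable} if it contains
$\mathbf 1_Ef+\mathbf 1_{E^c}g$ whenever it contains $f$ and $g$ and
$E\in\Sigma$. For separable $X$, a lower semicontinuous multimap from a compact
metric space to $L^1([a,b],X)$ with nonempty closed decomposable values has a
continuous selection \cite{Fry,BC}. The sets $S_F(q_z)$ are decomposable, and the
$L^1$ and $L^p$ topologies agree on $D$ by dominated convergence. So for the
compact set $Q$ used above, this result can replace Theorem~\ref{Mich} in
Lemma~\ref{sel}. Convexity of $F$ was used nowhere else.
\end{remark}

\section{Approximate Controllability Application}\label{app}

We give an example with a nonreflexive state space. Let
$g_1,g_2:\mathbb R\to\mathbb R$ be bounded, with $g_1\le g_2$, $g_1$ upper
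semicontinuous and $g_2$ lower semicontinuous. Consider
\begin{equation}\label{ex}
\begin{cases}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q\in\partial_\xi^2q+[g_1(q),g_2(q)]+u
&\text{in }(a,b]\times(0,\pi),\\
q(t,0)=q(t,\pi)=0,\qquad(I^{1-\gamma;\psi}_{a+}q)(a,\cdot)=x_0 .
\end{cases}
\end{equation}
Take $X=L^1(0,\pi)$ and $Y=L^2(0,\pi)$. Let $B$ be the inclusion map, let $T(t)$
be the Dirichlet heat semigroup on $X$, and put
\[
F(x)=\{y\in X:g_1\circ x\le y\le g_2\circ x\text{ a.e.}\}.
\]

With $\phi_n(\xi)=\sqrt{2/\pi}\sin n\xi$, we have
$T(t)x=\sum_{n\ge1}e^{-n^2t}\big(\int_0^\pi x\phi_n\big)\phi_n$. For $t>0$ the
series converges in operator norm on $X$, which gives (T). The constant control
$u\equiv\phi_n$ yields $(\Lambda Bu)(b)=c_n\phi_n$, where
\[
c_n=\int_0^\ell\tau^{\alpha-1}\int_0^\infty
e^{-n^2\tau^\alpha\theta}\,d\mu_\alpha(\theta)\,d\tau>0 .
\]
Since the $\phi_n$ span a dense subspace of $X$, (C) holds.

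Condition (F2) is immediate, and (F4) holds with a constant $m$. Truncating $y$
between $g_1\circ x$ and $g_2\circ x$ shows that
\[
\operatorname{dist}(y,F(x))
=\int_0^\pi\big[(g_1\circ x-y)^++(y-g_2\circ x)^+\big]\,d\xi .
\]
This function is $1$-Lipschitz in $y$. It is upper semicontinuous in $x$, by
Fatou's lemma along a.e.\ convergent subsequences. It is therefore jointly upper
semicontinuous, which gives (F3). Its zero set, the graph of $F$, is then Borel,
which gives (F1). By Theorem~\ref{main}, system \eqref{ex} is approximately
controllable in $L^1(0,\pi)$ for $\frac12<\alpha\le1$ and $0\le\beta\le1$.

\end{document}
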